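# Latent symmetry sets the lifetime of transferable knowledge in a teacher-student model of continual learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of continual learning describe how task similarity affects particular algorithms, but leave open how much knowledge can be transferred at all. We study this question in a teacher-student model whose linear input features drift as a Gaussian Markov chain. The learner masters one task and then sees only noiseless inputs, at least as many per task as there are latent dimensions. For Gaussian latents and linear readouts, we determine the best zero-shot transfer over all algorithms, up to an error that vanishes with the ratio of latent to input dimension. We then treat any positive latent density of fixed dimension and any square-integrable readout, as the input dimension $N_x$ grows. What is lost is determined by the orthogonal symmetries of the latent distribution. Continuous symmetries erase knowledge after $\Theta(N_x)$ tasks, discrete rotations after $e^{\Theta(\sqrt{N_x})}$ tasks, and orientation-reversing symmetries after $e^{\Theta(N_x)}$ tasks. The remainder is never lost. We obtain the exact decay curve on the first time scale and the sharp exponents on the other two. The same theorem identifies which readouts are protected by rehearsing a different task with noisy labels.

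## 1 Introduction

A continual learner often has to apply old knowledge to inputs that no longer look as they did during training. Sensors age, domains shift, and neural codes drift. Unlabeled inputs keep arriving in the meantime, but feedback on the old skill may not.

Hiratani [1] introduced a model that separates changes in the input from changes in the rule. A latent variable generates both input and target, and two tasks are related by a feature similarity $\rho_a$ and a readout similarity $\rho_b$. Gradient descent achieves the transfer performance $\rho_a(2\rho_b-\rho_a)$, which gating and weight regularization modify in tractable ways. That analysis does not tell us which failures belong to the algorithm and which to the problem. Nor does it tell us how far knowledge can travel along a sequence of pairwise similar tasks.

Here we answer both questions for a learner that has $N_x$ input units and $N_s$ latent dimensions, and that observes $m\ge N_s$ noiseless inputs per task while the features undergo Gaussian drift. Its memory and computation are unrestricted.

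For Gaussian latents and linear readouts, the optimal transfer across $T$ tasks is

$$\rho_b^{2T}\exp\left(-\frac{(N_s-1)(1-\rho_a^2)}{2N_x\rho_a^2}\,T\right),$$

up to an error $O(\sqrt{N_s/N_x})$ at fixed $\rho_a$. Knowledge can thus outlive the features on which it was learned by a factor of order $N_x/N_s$, and no algorithm does better.

For other latent distributions the lifetime can be of a different order. With a positive latent density, fixed $N_s$, $m$ and $\rho_a$, and $N_x\to\infty$, we compute the optimum on every time scale, apart from finitely many critical exponents. Feature similarity sets the constants. Whether the lifetime is linear, stretched-exponential, exponential or infinite is decided by how the readout transforms under the symmetries of the latent distribution.

## 2 Related works

Task similarity has been analyzed for gradient-based or Gibbs learners in several solvable models [1–5], and training protocols have been optimized for a given learning rule [6]. We use the latent model of [1], with the Gaussian coupling between tasks adopted in [2], and optimize over all learners.

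Gradual domain adaptation also passes knowledge through unlabeled intermediate tasks. Error bounds for self-training grow exponentially [7] or linearly [8] in the number of steps. Those results concern one algorithm under general assumptions, whereas we obtain matching upper and lower bounds in a specific model.

Aligning subspaces [9, 11] and matching latent distributions [10, 12] are established methods, and the orthogonal ambiguity that they face is known [10]. In neuroscience, unsupervised plasticity can prolong the life of a readout under drift [13], repeated unsupervised recalibration can fail over long periods [14], and drift has been modeled as rotational diffusion [15]. To our knowledge, the optimal lifetime and its dependence on symmetry have not been determined.

Our proofs borrow several ideas. The hidden latent frames form a group synchronization problem on a line [16]. Slowly twisting a configuration is a standard device in Mermin–Wagner arguments [17], which we combine with Chernoff's exponent [18]. The rare errors resemble cycle slips in phase tracking [19], and their cost has the form of a Freidlin–Wentzell action [20]. Appendix C uses a Schwinger–Dyson identity of the kind in [21].

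## 3 Teacher-student model with drifting features

In task $t=0,1,\dots,T$, a latent vector $s\in\mathbb R^{N_s}$ generates the input $x=A_ts\in\mathbb R^{N_x}$, where $2\le N_s\le N_x$.

**Assumption I: Gaussian drift.** The matrices $A_0,\Xi_1,\Xi_2,\dots$ have independent standard normal entries, and for a fixed $0<\rho_a<1$,

$$A_t=\rho_aA_{t-1}+\sqrt{1-\rho_a^2}\;\Xi_t. \tag{1}$$

**Assumption II: observations.** In each task $1\le t\le T$, the learner sees $m\ge N_s$ pairs $(A_ts_{t,i},z_{t,i})$. The pairs $(s_{t,i},z_{t,i})$ are i.i.d. and independent of the features. They have a strictly positive density $p(s,z)$ with respect to Lebesgue measure in $s$ and a $\sigma$-finite measure in $z\in\mathbb R^k$.

The signal $z$ is optional. A constant $z$ means that the inputs are unlabeled. In Section 6, $z$ is the label of another task.

The learner has mastered task 0. It knows $A_0$ and the vector-valued readout $g$, as well as $p$, $\rho_a$ and $T$. After task $T$ it receives a fresh input $x=A_Ts$ and predicts $y^*=g(s)$. As in [1], performance is the reduction in error relative to the zero output. We study its optimum,

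$$\Delta\epsilon^*_{TF}(T)=\sup_{\hat y}\;\mathbb E\left[\|y^*\|^2-\|y^*-\hat y\|^2\right], \tag{2}$$

over all measurable functions $\hat y$ of the available information. Norms and inner products of readouts are taken in $L^2(p)$, and $\|g\|=1$. If $t$ is time and $A_t$ is a drifting neural code, Eq. 2 is also the best possible retention of a skill that is no longer practiced.

The natural scale of the problem is

$$\kappa=\frac{N_x\rho_a^2}{1-\rho_a^2}.$$

## 4 Impact of task similarity on the optimal transfer

Consider first the latents and readouts of [1]. Let $s\sim\mathcal N(0,I)$, let $z$ be constant, and let $y^*=B_Ts$. The matrices $B_t$ follow an independent copy of Eq. 1 with a known correlation $\rho_b\in[0,1]$, scaled so that $\mathbb E\|B_t\|_F^2=1$. The learner knows $B_0$.

**Theorem 1.** *In this setting, there is a constant $C$ depending only on $\rho_a$ such that, for all $2\le N_s\le N_x$, $m\ge N_s$ and $T\ge1$,*

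$$\left|\Delta\epsilon^*_{TF}(T)-\rho_b^{2T}e^{-(N_s-1)T/(2\kappa)}\right|\le C\rho_b^{2T}\sqrt{N_s/N_x}. \tag{3}$$

The proof is in Appendix C. The lower bound is attained by *sequential alignment*. Start from $\hat Q_0=A_0(A_0^TA_0)^{-1/2}$. Let $\hat Q_t$ be the orthonormal basis of the span of the inputs of task $t$ that is closest to $\hat Q_{t-1}$ in Frobenius norm. Decode an input of task $t$ as

$$\hat s=\hat Q_t^Tx/\sqrt{N_x}, \tag{4}$$

and at the end predict $\hat y=\rho_b^Te^{-(N_s-1)T/(4\kappa)}B_0\hat s$.

For two tasks and $N_s\ll N_x$, the optimum is $\rho_b^2$. The gradient descent value in [1] falls short of it by $(\rho_a-\rho_b)^2$. Because Eq. 3 does not involve $m$, $N_s$ inputs per task are as good as arbitrarily many to leading order.

Optimal transfer is compatible with perfect retention. If $2N_s\le N_x$, the column spaces of $A_0$ and $A_T$ almost surely meet only at zero. A single weight matrix can then solve task 0 on the first space and implement the predictor on the second.

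The intermediate inputs are essential. The laws of $(A_0,A_T)$ and $(A_0,-A_T)$ have Kullback–Leibler divergence $2N_xN_s\rho_a^{2T}/(1-\rho_a^{2T})$. A network frozen after task 0 therefore loses even the sign of the target after $O(\log N_x)$ tasks. By comparison, at the sizes used in [1] ($N_s=30$, $N_x=3000$) and $\rho_a=0.9$, the exponential factor in Eq. 3 has a time constant of about 880 tasks. The feature correlation itself has a time constant below 10.

## 5 Impact of latent symmetry

### 5.1 Symmetries and the barriers between them

We now allow any $p$ and any $g\in L^2(p)$. The symmetry group of the data is the compact group

$$G=\{\gamma\in O(N_s):\ p(\gamma s,z)=p(s,z)\ \text{a.e.}\}.$$

It acts on readouts by $(U_\gamma g)(s)=g(\gamma s)$. For a closed subgroup $H$, let $g^H$ be the Haar average of $U_\gamma g$ over $H$. Let

$$\mathcal L=\sum_a\frac{d^2}{du^2}U_{\exp(uX_a)}\Big|_{u=0}$$

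be the Casimir operator, where $\{X_a\}$ is a Frobenius-orthonormal basis of the Lie algebra of $G$. If $G$ is finite, $\mathcal L=0$.

An error in the learner's latent frame can move between two components of $G$ only by crossing frames that fit the data poorly. For $h\in O(N_s)$ and $\lambda\in[0,1]$, we measure this misfit by

$$C_\lambda(h)=-\log\int p(s,z)^\lambda\,p(hs,z)^{1-\lambda}.$$

The *barrier* of $\gamma\in G$ is

$$d(\gamma)=\inf_h\max_{0\le\lambda\le1}\mathcal S_\lambda[h],\qquad \mathcal S_\lambda[h]=\int\left(\frac{\lambda(1-\lambda)}2\|\dot h(u)\|_F^2+C_\lambda(h(u))\right)du. \tag{5}$$

The infimum is over piecewise smooth paths in $O(N_s)$, of any finite duration, from $I$ to $\gamma$.

The barrier takes finitely many values. It vanishes exactly on the identity component of $G$, and it is finite exactly on $G^+=G\cap SO(N_s)$ (Appendix D.1). Let $G_\theta$ be the subgroup generated by $\{\gamma:d(\gamma)\le\theta\}$. Thus $G_0$ is the identity component, and $G_\theta=G^+$ for large $\theta$.

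### 5.2 Four time scales

Write $\iota=-\frac12\log(1-\rho_a^2)$.

**Theorem 2.** *Under Assumptions I and II, fix $N_s$, $m$, $\rho_a$, $p$ and $g$. Let $N_x\to\infty$, with $T$ depending on $N_x$.*

*(a) If $T/\kappa\to\tau\in[0,\infty)$, then $\Delta\epsilon^*_{TF}\to\langle g,e^{\tau\mathcal L}g\rangle$.*

*(b) If $T/\kappa\to\infty$ and $\log T/\sqrt{m\kappa}\to\theta\in[0,\infty)$, where $\theta$ is not a positive value of $d$, then $\Delta\epsilon^*_{TF}\to\|g^{G_\theta}\|^2$.*

*(c) If $\log T/\sqrt{N_x}\to\infty$ and $\limsup(\log T)/N_x<\iota$, then $\Delta\epsilon^*_{TF}\to\|g^{G^+}\|^2$.*

*(d) If $\liminf(\log T)/N_x>\iota$, then $\Delta\epsilon^*_{TF}\to\|g^G\|^2$.*

*Moreover, $\liminf\Delta\epsilon^*_{TF}\ge\|g^G\|^2$ for every sequence $T$.*

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

The mechanism is as follows. Each task switch adds a rotation of size $\kappa^{-1/2}$ to the frame error. The data expose the part of this error that is transverse to $G$, while the part along $G$ diffuses unseen. This gives (a).

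Crossing to another component of $G$ in $\ell$ tasks requires an unusual drift, with log-probability of order $-\kappa/\ell$. It also requires misleading samples, with log-probability of order $-m\ell$. Balancing the two gives the scale $\sqrt{m\kappa}$ in (b). A reversal of orientation cannot be spread over many tasks, so its cost is of order $N_x$.

### 5.3 Examples

**Isotropic latents.** Let $s\sim\mathcal N(0,I)$ with no labels, so that $G=O(N_s)$. If $g_k$ is the part of $g$ whose angular dependence is a spherical harmonic of degree $k$, the limit in (a) is

$$\sum_k\|g_k\|^2e^{-k(k+N_s-2)\tau/2}.$$

Fine angular structure is lost first.

**Anisotropic latents.** Let $s\sim\mathcal N(0,\mathrm{diag}(v_1,v_2))$ with $v_1\ne v_2$ and no labels. Then $G^+=\{\pm I\}$, and (Appendix D.1)

$$d(-I)=\int_0^\pi\sqrt{\tfrac12\log\left(1+\tfrac{(v_1-v_2)^2}{4v_1v_2}\sin^2\phi\right)}\;d\phi. \tag{6}$$

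The optimal transfer of a linear readout drops from one to zero as $\log T/\sqrt{m\kappa}$ crosses this value. In this example, any fixed anisotropy turns a linear lifetime into a stretched-exponential one.

## 6 Rehearsal of a different task

Suppose that the learner keeps receiving noisy labels $z$ for some other task. Feedback on that task can protect $g$ by making $G$ smaller. Theorem 2 immediately gives the following criterion.

**Corollary 3.** *In the setting of Theorem 2, $\Delta\epsilon^*_{TF}\to1$ for every sequence $T$ if and only if $g$ is invariant under every orthogonal symmetry of the joint law of $(s,z)$.*

For example, let $s\sim\mathcal N(0,I)$, let $g$ be linear, and let $z=B's$ plus independent standard Gaussian noise, where $B'$ has rank $r$. Then $G\cong O(N_s-r)$. The part of $g$ in the row space of $B'$ is kept forever. If $r\le N_s-2$, the rest decays as $e^{-(N_s-r-1)\tau/2}$. If $r=N_s-1$, the remaining direction survives for $e^{(\iota+o(1))N_x}$ tasks, although it is independent of the rehearsed labels.

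A nonlinear task can protect much more. Let $z$ be a single bit with log-odds $\sum_i(is_i^2+s_i)$. The quadratic part restricts $G$ to sign changes, and the linear part excludes those. Rehearsing this one bit therefore preserves every readout indefinitely.

## 7 Discussion

In this model, a change of features alone does not prevent transfer between two tasks. Over many tasks, however, it causes a loss that no algorithm can avoid. The loss is confined to the part of the readout that changes under the symmetries of the data. This suggests that the value of an auxiliary task lies in the symmetries it breaks, which may be unrelated to its similarity to the task being protected.

**Limitations.** The inputs are linear in the latent variable, and the latent law is known. Our upper bounds remain valid with input noise or with $1\le m<N_s$, but we do not claim that they are tight there. The Gaussian coupling also matters. The entrywise resampling in [1] has the same correlations, but it copies some features exactly, which a noiseless learner could exploit. Theorem 2 keeps $N_s$ fixed and does not resolve the critical exponents themselves. We make no efficiency claim for the learner used in part (b), and we report no experiments.

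---

## A Sequential alignment

In the appendices, $n=N_s$, $N=N_x$ and $\rho=\rho_a$. An unmarked matrix norm is the operator norm, and $\mathcal F_t$ is the history up to task $t$. In Appendices A–C, constants depend only on $\rho$.

Write the polar decomposition $A_t=\sqrt N\,Q_tP_t$, where $Q_t^TQ_t=I$ and $P_t=(A_t^TA_t/N)^{1/2}$. Let $R_t$ be the orthogonal polar factor of $Q_t^TQ_{t-1}$. The inputs of task $t$ almost surely span the column space of $A_t$. The solution of the orthogonal Procrustes problem therefore gives

$$\hat Q_t=Q_tO_t,\qquad O_t=R_tO_{t-1},\qquad O_0=I,\qquad \hat s=O_t^TP_ts. \tag{7}$$

The matrix $Z_t=\Xi_t^TQ_{t-1}$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Set

$$\omega_t=\frac{Z_t-Z_t^T}{2\sqrt\kappa},\qquad \delta_t=\|P_t^2-I\|+\|P_{t-1}^2-I\|+\frac{\|Z_t\|}{\sqrt N}.$$

Then $\omega_t$ is Gaussian with covariance $I/\kappa$ on the space of antisymmetric matrices, and $\mathbb E\,\omega_t^T\omega_t=\frac{n-1}{2\kappa}I$.

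With probability at least $1-2e^{-u^2}$, the singular values of a standard Gaussian $k\times n$ matrix with $k\ge n$ lie within $C(\sqrt n+u)$ of $\sqrt k$ [22, Theorem 4.6.1]. Hence $\mathbb E\delta_t^j\le C_j(n/N)^{j/2}$ for every $j\ge1$.

**Lemma 4.** *We have $\|R_t-I-\omega_t\|\le C\delta_t^2$, and $\mathbb E[R_t\mid\mathcal F_{t-1}]$ is symmetric.*

*Proof.* Eq. 1 gives

$$Q_t^TQ_{t-1}=\rho P_t^{-1}\left(P_{t-1}+Z_t/\sqrt\kappa\right). \tag{8}$$

For small $\delta_t$, this equals $\rho\,(I+P_{t-1}-P_t+Z_t/\sqrt\kappa+O(\delta_t^2))$. The polar factor of $I+M$ is $I+(M-M^T)/2+O(\|M\|^2)$, with a dimension-free constant. This proves the first claim, which is trivial when $\delta_t$ is not small.

Multiplying both $A_{t-1}$ and $A_t$ on the left by an orthogonal matrix leaves $R_t$ unchanged. Multiplying both on the right conjugates $R_t$. If an orthogonal $V$ commutes with $P_{t-1}$, then $A_{t-1}V$ is also a left orthogonal multiple of $A_{t-1}$. The conditional law of $R_t$ is thus invariant under conjugation by $V$. Taking all sign changes in an eigenbasis of $P_{t-1}$ shows that the conditional mean is diagonal in that basis. ∎

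In particular,

$$O_t-O_{t_0}=\sum_{t_0<t'\le t}\omega_{t'}O_{t'-1}+O\Big(\sum_{t_0<t'\le t}\delta_{t'}^2\Big), \tag{9}$$

and the first sum is a martingale.

## B A bound on all learners

Divide the tasks into blocks with endpoints $0=t_0<\dots<t_J=T$. Let $\gamma_0=I$, and let $\gamma_1,\dots,\gamma_J$ be independent Haar elements of $G$. We help the learner by revealing $Y_j=A_{t_j}\gamma_j$. Let $\mathcal O_j$ consist of $Y_j$ and the data of block $j$. Define

$$u_j=\gamma_{j-1}^{-1}\gamma_j,\qquad M_j=\mathbb E[U_{u_j}\mid Y_{j-1},\mathcal O_j].$$

Each $M_j$ is a contraction on $L^2(p)$.

**Lemma 5.** *Given the earlier blocks, $(u_j,\mathcal O_j)$ is distributed as in a first block of the same length started at $A_0=Y_{j-1}$. Furthermore,*

$$\Delta\epsilon^*_{TF}(T)\le\mathbb E\|M_J\cdots M_1g\|^2. \tag{10}$$

*For a block consisting of the single task $t$, the posterior of $u_j$ is a two-sided translate of the law on $G$ with Haar density proportional to*

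$$\exp\left(\kappa\operatorname{tr}[h(I+D_t)]\right),\qquad I+D_t=(P_{t-1}+Z_t/\sqrt\kappa)P_{t-1}. \tag{11}$$

*Proof.* In block $j$, replace $(A_t,s_{t,i})$ by $(A_t\gamma_{j-1},\gamma_{j-1}^{-1}s_{t,i})$. This leaves the data unchanged and yields a copy of the process started at $Y_{j-1}$. Its last feature matrix, multiplied by the independent Haar element $u_j$, is $Y_j$. This proves the first claim. The joint law is therefore a product of kernels, so the $u_j$ are conditionally independent given all the $\mathcal O_j$.

The test input is $x=Y_Js'$, where $s'=\gamma_J^{-1}s$ has the law of $s$ and is independent of all $(u_j,\mathcal O_j)$. The target is $(U_{u_J}\cdots U_{u_1}g)(s')$. Its conditional mean given $s'$ and all the $\mathcal O_j$ is $(M_J\cdots M_1g)(s')$, which proves Eq. 10.

For a single task, the data are a function of $Y_j$ and the pairs $(\gamma_j^{-1}s_{t,i},z_{t,i})$, and these pairs are independent of $(u_j,Y_{j-1},Y_j)$. By Eq. 1, the posterior density is proportional to $\exp\big(\frac{\rho}{1-\rho^2}\operatorname{tr}[uY_j^TY_{j-1}]\big)$. Now substitute $u=\gamma_{j-1}^{-1}h\gamma_j$ and use $A_t^TA_{t-1}=\rho N(I+D_t)$. ∎

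## C Proof of Theorem 1

The matrix $B_T-\rho_b^TB_0$ has mean zero and is independent of $s$ and of the learner's information. Rescaling $\hat y$ therefore extracts the factor $\rho_b^{2T}$, and it suffices to treat $g(s)=Bs$ with $\|B\|_F=1$.

Put $a=(n-1)/(4\kappa)$, which is of order $n/N$. We may assume that $n/N$ is small, since Eq. 3 is otherwise trivial.

**Lower bound.** By Lemma 4,

$$I-\mathbb E[R_t\mid\mathcal F_{t-1}]=\tfrac12\mathbb E\left[(R_t-I)^T(R_t-I)\mid\mathcal F_{t-1}\right]=aI+\mathrm{rem}_t,$$

with $\mathbb E\|\mathrm{rem}_t\|\le C(n/N)^{3/2}$. Thus $\|\mathbb EO_t-(1-a)\mathbb EO_{t-1}\|\le C(n/N)^{3/2}$. Summing a geometric series gives $\|\mathbb EO_T-e^{-aT}I\|\le C\sqrt{n/N}$ for all $T$. By Eq. 7, the predictor $e^{-aT}B\hat s$ has performance

$$2e^{-aT}\,\mathbb E\operatorname{tr}[B^TBO_T^TP_T]-e^{-2aT}\,\mathbb E\|BO_T^TP_T\|_F^2=e^{-2aT}+O(\sqrt{n/N}).$$

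**Upper bound.** Use single-task blocks and $G=O(n)$. On linear readouts, $M_t$ is right multiplication by the posterior mean of $u_t$. We claim that a density proportional to $e^{\operatorname{tr}[hX]}$ on $O(n)$ satisfies

$$\|\mathbb Eh\|^2\le\left(1+\frac{n-1}{2\|X\|}\right)^{-1}. \tag{12}$$

By the singular value decomposition, we may take $X=\mathrm{diag}(x_i)$ with $x_i\ge0$. Conjugating by sign matrices shows that $\mathbb Eh=\mathrm{diag}(\mu_i)$. Flipping the sign of row $i$ shows that $\mu_i\ge0$. In the Frobenius metric on $O(n)$,

$$\Delta h_{ii}=-\tfrac{n-1}2h_{ii},\qquad \langle\nabla h_{ii},\nabla\operatorname{tr}[hX]\rangle=\tfrac12\Big(x_i-\sum_jx_jh_{ij}h_{ji}\Big).$$

By integration by parts, the expectations of these two quantities sum to zero. Since $\sum_{j\ne i}|h_{ij}h_{ji}|\le1-h_{ii}^2$, we get

$$(n-1)\mu_i^2\le(n-1)\mu_i\le2\|X\|\,\mathbb E[1-h_{ii}^2]\le2\|X\|(1-\mu_i^2).$$

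This proves Eq. 12.

With $\|X\|\le\kappa(1+\|D_t\|)$, Eq. 12 yields $\|M_t\|^2\le1-2a+2a(\|D_t\|+2a)$ on linear readouts. The vectors $v_t=M_t\cdots M_1g$ have norm at most one, so

$$\mathbb E\|v_t\|^2\le(1-2a)\,\mathbb E\|v_{t-1}\|^2+Ca\sqrt{n/N}.$$

Iterating and applying Eq. 10 completes the proof. ∎

## D Upper bounds in Theorem 2

From here on, constants may depend on every quantity that is held fixed as $N\to\infty$. Put $\Gamma=\sqrt{m\kappa}$ and $t_*=\sqrt{\kappa/m}$.

### D.1 Properties of the barrier

Rotations act continuously on $L^1$, and $p>0$. By generalized dominated convergence, $C_\lambda(h)$ is finite and jointly continuous on $[0,1]\times O(n)$. As a function of $\lambda$, it is concave, differentiable on $(0,1)$, and zero at both endpoints. It is unchanged when $h$ is multiplied on either side by an element of $G$. Also, $C_{1/2}(h)=0$ exactly when $h\in G$. Hence, for every $r>0$, there is $b_r>0$ such that

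$$C_{1/2}(h)<b_r\ \Longrightarrow\ \operatorname{dist}(h,G)<r, \tag{13}$$

where distances are in Frobenius norm.

A slow path inside $G$ has arbitrarily small action. So $d$ is constant on each of the finitely many components of $G$, and it is zero on the identity component. Every path satisfies

$$\mathcal S_{1/2}[h]\ge\int\|\dot h\|_F\sqrt{C_{1/2}(h)/2}\;du. \tag{14}$$

A path to another component must cross the region at distance between $r$ and $2r$ from the identity component. For small $r$, Eqs. 13 and 14 then give $d>0$ there. Since $SO(n)$ is the identity component of $O(n)$, $d$ is finite exactly on $G^+$. Finally, $d$ is invariant under conjugation in $G$, so each $G_\theta$ is a closed normal subgroup.

In the anisotropic example, a rotation is conjugate to its inverse by a reflection in $G$. Hence $C_\lambda=C_{1-\lambda}$ on $SO(2)$, and the maximum in Eq. 5 is at $\lambda=\frac12$. A Gaussian integral shows that $C_{1/2}$ at angle $\phi$ is the expression under the root in Eq. 6. Since $\|\dot h\|_F=\sqrt2|\dot\phi|$, Eq. 14 gives the lower bound in Eq. 6. The speed $\dot\phi=2\sqrt{C_{1/2}+\varepsilon}$ attains it as $\varepsilon\to0$.

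### D.2 Continuous symmetries

By the Peter–Weyl theorem, $L^2(p)$ is an orthogonal sum of finite-dimensional irreducible $G$-invariant spaces, each preserved by every $M_j$. By dominated convergence, it suffices to bound the right side of Eq. 10 for $g$ in one such space $\mathcal E$. On $\mathcal E$ we have $\mathcal L=-cI$ with $c\ge0$, and $c=0$ exactly when $G_0$ acts trivially. A normal subgroup either fixes all of $\mathcal E$ or fixes no nonzero vector in it.

The blocks may be chosen separately for each $\mathcal E$. Indeed, revealing only the last matrix $Y_J$ gives a bound that is additive over these spaces, and revealing more can only increase each term.

Use single-task blocks. For $T=O(\kappa)$, the moment bounds give $\max_t\|D_t\|\le N^{-1/4}$ with probability tending to one. On this event, a maximizer $\hat h$ of Eq. 11 tends to $I$ uniformly in $t$, and the mass outside any fixed neighborhood of $\hat h$ is exponentially small.

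Write $h=e^X\hat h$, with $X$ in the Lie algebra of $G$, and put $I+D'=\hat h(I+D_t)$. Stationarity at $\hat h$ gives $\operatorname{tr}[X(I+D')]=0$. Up to a constant, the exponent is therefore

$$\kappa\operatorname{tr}[(\cosh X-I)(I+D')]+\kappa\operatorname{tr}[(\sinh X-X)D'].$$

The first term is even and equals $-\frac\kappa2\|X\|_F^2\,(1+O(\|D'\|+\|X\|^2))$. The second is $O(\kappa\|D'\|\|X\|^3)$, and $D'\to0$. Haar measure has a smooth even density in $X$. Laplace's method thus gives

$$\mathbb EX=o(1/\kappa),\qquad\operatorname{Cov}X=(I+o(1))/\kappa,\qquad\mathbb E\|X\|^3=O(\kappa^{-3/2}).$$

Expanding $U_{e^X}$ to second order yields $\|M_t\|_{\mathcal E}=1-c/(2\kappa)+o(1/\kappa)$. The squared product is at most $e^{-c\tau}+o(1)$, which is the upper bound in (a).

Later blocks are contractions, so every space with $c>0$ contributes zero when $T/\kappa\to\infty$.

### D.3 Discrete symmetries

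**Lemma 6.** *Let $\gamma\in G$. There is a block length $L=O(\sqrt N)$ such that, for large $N$, every starting point with $\|Y_0\|_F^2\le2nN$ and every $v\in L^2(p)$ satisfy*

$$\|v\|^2-\mathbb E\|M_1v\|^2\ge\tfrac\alpha4\|U_\gamma v-v\|^2.$$

*If $\det\gamma=1$, one can take $\alpha=e^{-\theta'\Gamma}$ for any prescribed $\theta'>d(\gamma)$. If $\det\gamma=-1$, one can take $\alpha=e^{-(\iota+o(1))N}$. The same holds for any longer block of length $O(\sqrt N)$.*

*Proof.* **Step 1: an invisible twist.** For orthogonal matrices $h_0=I,h_1,\dots,h_L=\gamma$, consider the map

$$\Phi:(A_t,s_{t,i},z_{t,i},\gamma_1)\mapsto(A_th_t^{-1},h_ts_{t,i},z_{t,i},\gamma\gamma_1).$$

It preserves the reference measure and the observation $\mathcal O_1$. It moves $U_{\gamma_1}v$ by the distance $\|U_\gamma v-v\|$. Let $q$ be the density of the block and $q'=q\circ\Phi$. Writing the estimation error once with $q$ and once with $q'$, we obtain

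$$\|v\|^2-\mathbb E\|M_1v\|^2=\mathbb E\|U_{\gamma_1}v-M_1v\|^2\ge\tfrac14\|U_\gamma v-v\|^2\int\min(q,q').$$

**Step 2: the Chernoff integral.** Let $\mathcal Z(\lambda)=\int q^\lambda q'^{1-\lambda}$. The latent samples contribute the factor $\exp(-m\sum_tC_\lambda(h_t))$.

Let $a_t$ be a row of $A_t$, written as a column, and put $k_t=h_t^Th_{t-1}$. Under $q'$, the conditional mean of $a_t$ is $\rho k_ta_{t-1}$. Completing squares shows that this row contributes $\tilde{\mathbb E}e^{-W}$, where

$$W=\frac{\lambda(1-\lambda)\kappa}{2N}\sum_t\|(I-k_t)a_{t-1}\|^2.$$

Under $\tilde{\mathbb E}$, the row is a Gaussian chain with transition matrices $\rho(\lambda I+(1-\lambda)k_t)$ and noise variance $1-\rho^2$.

Suppose first that $\det\gamma=1$. Choose a path with $\max_\lambda\mathcal S_\lambda[h]<\theta'$ and set $h_t=h(t/t_*)$, holding the path at $\gamma$ after it ends. Then $\|I-k_t\|_F=\|h_t-h_{t-1}\|_F=O(N^{-1/2})$. Under $\tilde{\mathbb E}$, the mean of $a_t$ has norm at most $\rho^t\|a_0\|$, and its covariance is $(1-\rho^{2t})I+O(N^{-1/2})$. Using $\|Y_0\|_F^2\le2nN$, we get

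$$\sum_{\rm rows}\tilde{\mathbb E}W=\frac{\lambda(1-\lambda)\kappa}2\sum_t\|h_t-h_{t-1}\|_F^2+O(1),$$

$$\sum_{\rm rows}\tilde{\mathbb E}W^2\le C\sum_{\rm rows}\left(\frac1N+\frac{\|a_0\|^4}{N^2}\right)=O(1).$$

Since $-\tilde{\mathbb E}W\le\log\tilde{\mathbb E}e^{-W}\le-\tilde{\mathbb E}W+\frac12\tilde{\mathbb E}W^2$, Riemann sums give

$$-\Gamma^{-1}\log\mathcal Z(\lambda)\to\mathcal S_\lambda[h].$$

Now suppose that $\det\gamma=-1$, and let $V$ be the reflection of the first coordinate. Move smoothly from $I$ to $\gamma V$ in $L-1\asymp\sqrt N$ steps, and jump to $\gamma$ in the last step. Then $k_L=V$, and the last term of $W$ is $2\lambda(1-\lambda)(\kappa/N)\,a_{L-1,1}^2$. The variable $a_{L-1,1}$ is Gaussian with mean $o(1)$ and variance $1+o(1)$, uniformly over rows. By the estimates above and Jensen's inequality, all other terms change $\log\mathcal Z$ by $O(\sqrt N)$. Hence

$$-N^{-1}\log\mathcal Z(\lambda)\to\tfrac12\log\left(1+4\lambda(1-\lambda)\frac{\rho^2}{1-\rho^2}\right),$$

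whose maximum is $\iota$.

**Step 3: tilting.** In both cases, the convergence is uniform in $Y_0$, and the limit is differentiable and attains its maximum at an interior point $\lambda_*$. Under the probability density $q^{\lambda_*}q'^{1-\lambda_*}/\mathcal Z(\lambda_*)$, the variable $\log(q/q')$ has moment generating function $u\mapsto\mathcal Z(\lambda_*+u)/\mathcal Z(\lambda_*)$. The derivative of the limit vanishes at $\lambda_*$. Markov's inequality with small $\pm u$ therefore shows that $\log(q/q')$ is $o(\Gamma)$, respectively $o(N)$, in probability. The bound

$$\min(q,q')\ge q^{\lambda_*}q'^{1-\lambda_*}e^{-|\log(q/q')|}$$

finishes the proof. ∎

Let $H$ be $G_\theta$, $G^+$ or $G$ in cases (b), (c) or (d), respectively. Consider a space $\mathcal E$ with $c=0$ and no nonzero $H$-fixed vector. In case (b), such a space exists only if $\theta>0$.

Choose finitely many $\gamma$ that generate $H$ modulo $G_0$, with $d(\gamma)<\theta$ in case (b). By compactness, $\max_\gamma\|U_\gamma v-v\|^2\ge c_0\|v\|^2$ on $\mathcal E$, for some $c_0>0$. Take $J=\lfloor T/L\rfloor$ blocks of a common length $L$, followed by a remainder. Let $\alpha$ be the smallest of the constants in Lemma 6. The hypothesis on $T$ lets us arrange that $J\alpha\to\infty$.

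Call block $j$ good if $\|Y_{j-1}\|_F^2\le2nN$. By Markov's inequality, at least half of the blocks are good with probability $1-o(1)$. By Lemmas 5 and 6,

$$\|M_j\cdots M_1g\|^2\,(1-c_0\alpha/4)^{-\#\{\text{good blocks up to }j\}}$$

is a supermartingale. The contribution of $\mathcal E$ is thus at most $(1-c_0\alpha/4)^{J/2}+o(1)\to0$. Only the $H$-fixed spaces remain, and they contribute at most $\|g^H\|^2$. ∎

## E Lower bounds in Theorem 2

### E.1 Testing a frame

Each learner below runs sequential alignment, computes a correction $F\in O(n)$, and predicts $f(F\hat s)$ for a continuous, compactly supported $f$. Put $h=FO_T^T$. By Eq. 7, the performance is

$$\mathbb E\left[2\langle g,U_hf\rangle-\|U_hf\|^2\right]+o(1). \tag{15}$$

To attain $\|g^H\|^2$, it is therefore enough to achieve $\Pr(\operatorname{dist}(h,H)<r)\to1$ for each small $r>0$. We then take an $H$-invariant $f$ close to $g^H$.

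For a finite list $\sigma$ of pairs $(s,z)$, let $h\sigma$ be the list of pairs $(hs,z)$.

**Lemma 7.** *For every $\varepsilon>0$, there is a finite family $\mathcal T\ni0$ of Lipschitz functions $\psi(s,z)$, each constant outside a compact set and satisfying $\mathbb E_pe^\psi\le1$, with the following property. If $\Psi(\sigma)$ is the largest average over $\sigma$ of a function in $\mathcal T$, then*

$$\lambda\Psi(\sigma)+(1-\lambda)\Psi(h\sigma)\ge C_\lambda(h)-\varepsilon\qquad\text{for all }\sigma,\lambda,h. \tag{16}$$

*Proof.* Fix $(\lambda,h)$ and write $p_h(s,z)=p(hs,z)$. For $\varphi=\log(p_h/p)$, both $\int pe^{(1-\lambda)\varphi}$ and $\int p_he^{-\lambda\varphi}$ equal $e^{-C_\lambda(h)}$. By truncation and approximation, we can replace $\varphi$ with a compactly supported Lipschitz function while keeping both integrals below $e^{-C_\lambda(h)+\varepsilon/2}$. Set

$$\psi=(1-\lambda)\varphi+C_\lambda(h)-\tfrac\varepsilon2,\qquad\psi'(s,z)=-\lambda\varphi(h^{-1}s,z)+C_\lambda(h)-\tfrac\varepsilon2.$$

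Both functions satisfy the moment condition, and

$$\lambda\psi(s,z)+(1-\lambda)\psi'(hs,z)=C_\lambda(h)-\tfrac\varepsilon2$$

identically. By continuity, this pair gives Eq. 16 on a neighborhood of $(\lambda,h)$. Finitely many such neighborhoods cover $[0,1]\times O(n)$. ∎

Note that $\Psi\ge0$. Also, $\Psi$ changes by at most $C_{\mathcal T}\zeta$ if each $s$ in the list is multiplied by a matrix within distance $\zeta\le\frac12$ of $I$.

**Lemma 8.** *For any sequence $t\ge\lceil\sqrt N\rceil$, the learner can compute $F$ such that $\operatorname{dist}(FO_t^T,G)\to0$ in probability. If $\Pr(\det O_t=1)\to1$, then $G$ can be replaced by $G^+$.*

*Proof.* Let $\hat\sigma$ be the list of decoded pairs $(\hat s,z)$ from the $\lceil\sqrt N\rceil$ tasks ending at $t$. By Eq. 9, Doob's inequality and the moment bounds, $\|O_tO_{t'}^TP_{t'}-I\|\to0$ in probability, uniformly over these tasks $t'$. Since $\mathbb E_p\psi\le0$, the law of large numbers gives $\Psi(O_t\hat\sigma)\to0$.

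Let $F$ minimize $\Psi(F\hat\sigma)$ over $O(n)$, or over $SO(n)$ for the second claim. Eq. 16 gives $C_{1/2}(FO_t^T)\le\varepsilon+o(1)$. Let $\varepsilon\to0$ slowly and use Eq. 13. ∎

This proves the lower bound in (d). It also proves the last sentence of Theorem 2, because $O_T\to I$ whenever $T=o(\kappa)$, as shown next.

### E.2 Case (a)

Let $\pi$ be an irreducible representation of $O(n)$ with Casimir eigenvalue $-c_\pi$. For $\Omega=(R-R^T)/2$,

$$\pi(R)=I+d\pi(\Omega)+\tfrac12d\pi(\Omega)^2+O(\|R-I\|^3).$$

By Lemma 4, $\mathbb E[\pi(R_t)\mid\mathcal F_{t-1}]=(1-c_\pi/(2\kappa))I$, up to a remainder of expected norm $O(N^{-3/2})$.

Fix $K$ and put $t_j=\lfloor jT/K\rfloor$. Telescoping and the Peter–Weyl theorem show that the increments $\bar R_j=O_{t_j}O_{t_{j-1}}^T$ converge jointly to independent copies of Brownian motion on $SO(n)$, with generator $\Delta/2$, at time $\tau/K$. If $\tau=0$, then $O_T\to I$, and $F=I$ suffices.

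Suppose that $\tau>0$. By Lemma 8, the learner can consistently estimate each coset $GO_{t_j}$. Starting from $F_0=I$, it takes $F_j$ to be the point of the $j$-th estimated coset nearest to $F_{j-1}$.

The nearest-point projection $\Pi$ onto $G$ is well defined and smooth near $I$. All $\bar R_j$ lie in that neighborhood with a limiting probability that tends to one as $K\to\infty$. On this event, induction on $j$ gives

$$(F_KO_T^T)^{-1}=\Pi(\bar R_K)\cdots\Pi(\bar R_1)+o(1)$$

in probability.

The derivative of $\Pi$ at $I$ is the orthogonal projection onto the Lie algebra of $G$, and $\Pi(R^{-1})=\Pi(R)^{-1}$. In the limit $N\to\infty$, each $\log\Pi(\bar R_j)$ therefore has a symmetric law, with covariance $(\tau/K)I+o(1/K)$ and third absolute moment $O(K^{-3/2})$. As $K\to\infty$, the same second-order expansion shows that $h=F_KO_T^T$ tends in law to Brownian motion on $G$ at time $\tau$.

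Eq. 15 thus tends to $2\langle e^{\tau\mathcal L/2}g,f\rangle-\|f\|^2$. Letting $f\to e^{\tau\mathcal L/2}g$ proves (a).

### E.3 Case (b)

The learner searches for a history of frames that is plausible in every short window. We show that the true history is plausible, and that two plausible histories cannot be separated by a high barrier.

**The learner.** Choose $\theta<\theta_0<\theta_1<\theta_2<\theta_3$ such that $d$ has no value in $(\theta,\theta_3]$. Then fix the following, in order:

1. a small $r>0$;
2. $\Lambda\ge1$ with $\Lambda b_r>\theta_2$;
3. $\varepsilon>0$ with $2\varepsilon<b_r$ and $6\Lambda\varepsilon<\theta_2-\theta_1$, together with the family $\mathcal T$ of Lemma 7;
4. a small $\eta>0$.

Split the tasks into consecutive cells $k=1,\dots,K$, each of length $\ell=(1+o(1))\eta t_*$. Let $\sigma_k$ and $\hat\sigma_k$ be the true and decoded samples of cell $k$. A *window* is a run of at most $\lceil2\Lambda/\eta\rceil+1$ cells.

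Call a sequence $F_0=I,F_1,\dots,F_K$ in $O(n)$ *admissible* if $\Psi(F_K\hat\sigma_K)\le\varepsilon$ and, in every window,

$$\sum_k\left(\frac{\|F_k-F_{k-1}\|_F^2}{2\eta}+\eta\Psi(F_k\hat\sigma_k)\right)\le\theta_1. \tag{17}$$

The learner selects an admissible sequence, if one exists, and uses $F=F_K$.

**Step 1: the second-order errors are uniformly small.** Let $\xi_t=\|Z_t\|/\sqrt N+\|\Xi_t^T\Xi_t/N-I\|$. These variables are i.i.d., and the Gaussian singular value bound gives $\mathbb E\exp(c_1N\min(\xi_t,1)^2)\le2$ for some $c_1>0$. Hence $\sum_{\rm cell}\xi_t^2\le N^{-1/4}$, except with probability $2^\ell e^{-c_1N^{3/4}}$. Likewise, $\|P_t^2-I\|^2\le N^{-1/4}$, except with probability $Ce^{-c_2N^{3/4}}$.

Since $\log T=O(\sqrt N)$, these bounds hold for all cells and tasks with probability $1-o(1)$. Eq. 1 then gives

$$\|P_t^2-I\|\le\rho^2\|P_{t-1}^2-I\|+C\xi_t.$$

By Young's inequality, $\sum_{\rm cell}\delta_t^2=O(N^{-1/4})$ in every cell.

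**Step 2: the true history is admissible.** Let $\zeta_k$ be the largest Frobenius norm reached in cell $k$ by the martingale of Eq. 9, started at the beginning of that cell. Its increments are conditionally Gaussian with covariance at most $I/\kappa$. Its final value $\mathcal M$ therefore satisfies $\mathbb Ee^{\langle X,\mathcal M\rangle}\le e^{\ell\|X\|_F^2/(2\kappa)}$, conditionally on the past. Integrating over a Gaussian $X$ gives

$$\mathbb E\exp\left(\frac{\vartheta\kappa\|\mathcal M\|_F^2}{2\ell}\right)\le(1-\vartheta)^{-n^2/2}\qquad(0<\vartheta<1).$$

By Doob's $L^p$ inequality, the same expectation with $\zeta_k$ in place of $\|\mathcal M\|_F$ is bounded uniformly in $N$.

The latent samples are independent of the features, and $\mathbb Ee^{m\ell\Psi(\sigma_k)}\le|\mathcal T|$. Also, $\kappa/\ell\sim\Gamma/\eta$ and $m\ell\sim\eta\Gamma$. Hence, for each $\vartheta<1$ and each window,

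$$\Pr\left(\sum_k\Big(\frac{\zeta_k^2}{2\eta}+\eta\Psi(\sigma_k)\Big)>\theta_0\right)\le Ce^{-\vartheta\theta_0\Gamma}.$$

Take $\vartheta\theta_0>\theta$. By a union bound, no window exceeds $\theta_0$, with probability $1-o(1)$. In particular, every $\zeta_k$ is at most $\sqrt{2\eta\theta_0}$.

Let $F_k^\circ$ be the value of $O_t$ at the end of cell $k$. By Eq. 9 and Step 1,

$$\|F_k^\circ-F_{k-1}^\circ\|_F\le\zeta_k+o(1),\qquad\|F_k^\circ O_t^TP_t-I\|\le2\zeta_k+o(1)$$

for all $t$ in cell $k$. The left side of Eq. 17 for $F^\circ$ is thus at most $\theta_0+O(\Lambda C_{\mathcal T}\sqrt\eta)+o(1)$, which is below $\theta_1$ for small $\eta$. The condition on the last cell holds with probability $1-o(1)$, as in Lemma 8.

**Step 3: admissible histories agree modulo $G_\theta$.** Suppose that $F^\circ$ and $F$ are both admissible, and put $h_k=F_k(F_k^\circ)^T$. If their steps have lengths $a$ and $a'$, then $\|h_k-h_{k-1}\|_F\le a+a'$. Moreover,

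$$\lambda a^2+(1-\lambda)a'^2\ge\lambda(1-\lambda)(a+a')^2.$$

Add the two instances of Eq. 17 with weights $\lambda$ and $1-\lambda$, and apply Eq. 16. For every window and every $\lambda$,

$$\sum_k\left(\frac{\lambda(1-\lambda)}{2\eta}\|h_k-h_{k-1}\|_F^2+\eta\,(C_\lambda(h_k)-\varepsilon)\right)\le\theta_1.$$

Join the points $h(k\eta)=h_k$ by geodesics. Every step has length $O(\sqrt\eta)$, so arc length and chord length agree up to a factor $1+O(\eta)$. Also, $C_\lambda$ is uniformly continuous. For small $\eta$, every segment of this path of duration at most $2\Lambda$ therefore satisfies

$$\max_\lambda\mathcal S_\lambda\le\theta_2. \tag{18}$$

Since $\Lambda b_r>\theta_2$, Eqs. 13 and 18 force the path to come within distance $r$ of $G$ in every interval of length $\Lambda$. It starts at $I$. It also ends within distance $r$ of $G$, because the last-cell condition and Eq. 16 give $C_{1/2}(h_K)\le2\varepsilon<b_r$.

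We can thus choose times $0=u_0<\dots<u_J=K\eta$, with gaps at most $2\Lambda$, and elements $\gamma_j\in G$ with $\gamma_0=I$ and $\|h(u_j)-\gamma_j\|_F<r$. Extend the $j$-th segment to $\gamma_{j-1}$ and $\gamma_j$ by geodesics of unit duration. The added action tends to zero with $r$, independently of the later choices. Translating by $\gamma_{j-1}^{-1}$ gives $d(\gamma_j\gamma_{j-1}^{-1})\le\theta_3$ for small $r$.

By the choice of $\theta_3$, this barrier is at most $\theta$. Hence every $\gamma_j$ lies in $G_\theta$, and $\operatorname{dist}(F_KO_T^T,G_\theta)<r$. By Section E.1, this proves (b).

### E.4 Case (c)

By Lemma 8, it suffices to show that $\Pr(\det O_T=1)\to1$.

By Eq. 8, $\det R_t=-1$ implies that $P_{t-1}+uZ_t/\sqrt\kappa$ is singular for some $u\in[0,1]$. Thus $\|Z_t\|_F^2\ge(\kappa/N)\,\sigma_{\min}(A_{t-1})^2$, where $\sigma_{\min}$ is the smallest singular value. For $\vartheta<1$, the chi-square tail bound gives

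$$\Pr(\det R_t=-1)\le C_\vartheta\,\mathbb E\exp\left(-\frac{\vartheta\kappa}{2N}\sigma_{\min}(A_{t-1})^2\right).$$

The bound $\|A_{t-1}\|\le N$ fails with probability $e^{-\Omega(N^2)}$. When it holds, an $N^{-2}$-net of the unit sphere contains a vector $v$ with $\|A_{t-1}v\|^2\le\sigma_{\min}^2+2$. The net has polynomial size, and $\|A_{t-1}v\|^2$ is $\chi^2_N$ for each fixed $v$. Therefore

$$\Pr(\det R_t=-1)\le N^{O(1)}\left(1+\frac{\vartheta\rho^2}{1-\rho^2}\right)^{-N/2}.$$

Letting $\vartheta\to1$ shows that this probability is at most $e^{-(\iota-o(1))N}$. A union bound over $t\le T$ proves (c) and completes the proof of Theorem 2. ∎
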